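# Generic existence and nonexistence of solutions for quasi-variational inequalities with Hausdorff-Lipschitz constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for quasi-variational inequalities usually assume that the projection onto the constraint set $K(x)$ is Lipschitz continuous in $x$. We study what remains of the theory in a Hilbert space when $K$ is only $\lambda$-Lipschitz in the Hausdorff metric. Every such $K$ has an arbitrarily small enlargement whose projection is Lipschitz in $x$ on bounded sets, with a dimension-free constant of optimal order. For constraints with bounded convex values, the same construction yields two opposite generic results.

In infinite dimension, for every $\lambda>0$ and every given Lipschitz, strongly monotone operator, the stationary problem has no solution for an open dense subset of the constraints that exclude the zero of the operator. In contrast, for $0<\lambda<1$ and a residual set of constraints, the evolution problem is solvable for every feasible initial point and every Lipschitz set-valued operator with closed bounded values. No compactness or smoothness is needed. If that operator is single-valued, the solution is unique and the projection algorithm converges to it as the step size tends to zero.

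**MSC:** 47J20; 49J40; 34G25; 54E52; 65K15

**Keywords:** quasi-variational inequality; implicit projection; Hausdorff metric; state-dependent sweeping process; Baire category

## 1 Introduction

A variational inequality with a Lipschitz, strongly monotone operator on a closed convex subset of a Hilbert space has exactly one solution, and the projection method finds it. The argument goes back to Lions and Stampacchia [1]. In a quasi-variational inequality, the convex set $K(x)$ depends on the unknown, so one must also control the map $x\mapsto P_{K(x)}z$. The customary hypothesis is that this map is Lipschitz with a small constant; see Noor and Oettli [2], Nesterov and Scrimali [3] and, for translates of a fixed set, Wachsmuth [4].

Thakur and Postolache [5] use this hypothesis for a problem with two set-valued data, an operator $T$ and a constraint $K$. They require $T$ to be Lipschitz only in the Hausdorff metric. It is natural to ask what happens if no more than this is required of $K$. The Hausdorff condition is much easier to verify, but it makes the projection only Hölder continuous with exponent $1/2$; see [6, 7]. Other existence methods rely on compactness, order or a special form of the constraint [7, 8].

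The same difficulty occurs in the evolution problem, known as the state-dependent sweeping process. Kunze and Monteiro Marques [9] proved existence for Hausdorff constants $\lambda<1$ under a compactness hypothesis, and conditions of this type persist in later work such as [10]. Brokate, Krejčí and Schnabel [11] obtained existence and uniqueness for constraints of class $C^{1,1}$ with weak state dependence, and showed that uniqueness can fail with slightly less smoothness; see also [12].

In this paper we settle the solvability of both problems for typical constraints with bounded values, in the sense of Baire category. There are three main results.

1. Every $\lambda$-Lipschitz constraint can be enlarged by at most $\varepsilon$ so that the projection of points at distance at most $d$ becomes Lipschitz in $x$, with constant $\lambda(2+5\sqrt{d/\varepsilon})$. If the values lie in a fixed ball, the customary hypothesis holds globally, although its constant may be large. Both estimates have optimal order (Theorem 3.1).
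2. In infinite dimension, for given single-valued Lipschitz data and any $\lambda>0$, the typical stationary problem has no solutions other than feasible zeros of the operator (Theorem 4.1). In the strongly monotone case with an infeasible zero, nonexistence holds on an open dense set of constraints (Corollary 4.1).
3. For $0<\lambda<1$, the typical evolution problem is solvable for all Lipschitz operators with closed bounded values. It is well posed for all single-valued ones (Theorem 5.1).

The second result runs against the usual pattern in fixed point theory, where typical problems are well posed [13]. To our knowledge, the third is the first generic well-posedness theorem for these processes. For typical constraints, it removes both the compactness of [9, 10] and the smoothness of [11, 12].

We use several known ideas. Our smoothing is a variant of the Lasry–Lions regularization [14], arranged to preserve convexity in one variable. Nonexistence rests on the retraction theorem of Benyamini and Sternfeld [15]. The variable metric in Lemma 5.1 comes from the treatment of oblique reflection by Lions and Sznitman [16]. The category argument follows the scheme of Lasota and Yorke [17], and the choice of selections is in the spirit of Filippov [18] and Nadler [19].

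## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space with closed unit ball $B$. We write $\widehat H$ for the Hausdorff distance and $CB(\mathcal H)$ for the family of nonempty closed bounded sets. For a nonempty closed convex set $C$, the projection is $P_C$ and the normal cone is $N_C$.

Given $g,F:\mathcal H\to\mathcal H$, the *stationary problem* is to find $x$ such that
$$g(x)\in K(x),\qquad \langle F(x),v-g(x)\rangle\ge0\quad\forall v\in K(x).\tag{2.1}$$
Its solutions are the zeros of the residual
$$r_K(x)=\|g(x)-P_{K(x)}(g(x)-F(x))\|.$$

Let $A:\mathcal H\to\mathcal H$ and $T:\mathcal H\to CB(\mathcal H)$, and allow $K$ to depend on time. The *evolution problem* asks for an absolutely continuous $u:[0,\tau]\to\mathcal H$ with $u(0)=x_0$, and a strongly measurable $w$, such that for almost every $t$
$$\begin{gathered}u(t)\in K(t,u(t)),\qquad w(t)\in T(u(t)),\\ \langle\dot u(t)+Au(t)+w(t),v-u(t)\rangle\ge0\quad\forall v\in K(t,u(t)).\end{gathered}\tag{2.2}$$

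These problems include the following cases.

1. For $F=\rho(A+T)+g-h$, with $T$ single-valued and $h$ onto, (2.1) is the problem of [5]. The hypotheses of the existence theorem in [5] imply that $h$ is onto.
2. For $g=I$, (2.1) is the usual quasi-variational inequality. If $K$ is also constant, it is the classical variational inequality.
3. For $A=0$ and $T=\{0\}$, (2.2) is the state-dependent sweeping process of [9].

The hypothesis discussed in the Introduction is the following. We shall not impose it.

**Assumption 2.1** There is $\vartheta>0$ such that $\|P_{K(x)}z-P_{K(y)}z\|\le\vartheta\|x-y\|$ for all $x,y,z\in\mathcal H$.

For any points $z,y_1,y_2$,
$$\|y_2-y_1\|^2=\langle z-y_1,y_2-y_1\rangle+\langle z-y_2,y_1-y_2\rangle.\tag{2.3}$$
Taking $y_1=P_Cz$ and $y_2=P_Dz$ gives the classical estimate
$$\|P_Cz-P_Dz\|^2\le\big(d(z,C)+d(z,D)\big)\widehat H(C,D).\tag{2.4}$$

**Definition 2.1** For $\beta\ge0$ and $\lambda>0$, let $\mathfrak K(\beta,\lambda)$ be the set of convex-valued maps $K:\mathbb R\times\mathcal H\to CB(\mathcal H)$ satisfying
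$$\widehat H(K(t,x),K(t',x'))\le\beta|t-t'|+\lambda\|x-x'\|,$$
with the metric
$$\varrho(K,K')=\sup_{t,x}\frac{\widehat H(K(t,x),K'(t,x))}{1+t^2+\|x\|^2}.$$
When $\beta=0$, we omit $t$ and write $\mathfrak K(\lambda)$.

This metric space is complete. By the common Lipschitz bound, convergence in it is uniform convergence on bounded sets. A set is *residual* if it contains a countable intersection of open dense sets.

**Lemma 2.1** *Let $L$ be nonempty, closed and convex, $\varepsilon>0$ and $0<m\le1$. Let $\psi:\mathcal H\to\mathbb R$ be a convex $C^1$ function with*
$$\psi\ge d(\cdot,L)-\varepsilon\ \text{ on }\mathcal H,\qquad\psi\le-m\varepsilon\ \text{ on }L.\tag{2.5}$$
*Then $C=\{\psi\le0\}$ satisfies $L\subset C\subset L+\varepsilon B$. Whenever $\psi(y)\ge0$,*
$$\|\nabla\psi(y)\|\ge m,\qquad d(y,C)\le\psi(y)/m.$$

*Proof* The inclusions are immediate. Put $c=\psi(y)$ and $y_0=P_Ly$, so that $\|y-y_0\|\le c+\varepsilon$. Convexity gives $\|\nabla\psi(y)\|\ge(c+m\varepsilon)/(c+\varepsilon)\ge m$. It also shows that $y+\frac{c}{c+m\varepsilon}(y_0-y)$ belongs to $C$, and this point is within $c/m$ of $y$. □

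Slater's condition holds under (2.5). Hence $y=P_Cz$ satisfies $z-y=\mu\nabla\psi(y)$ for some $\mu\ge0$ with $\mu\psi(y)=0$.

**Lemma 2.2** [15] *In an infinite-dimensional normed space, there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

**Lemma 2.3** (Kirszbraun; see [20, Chapter 1]) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

## 3 Approximation results

We first smooth the distance function of a constraint. Taking the supremum before the infimum is what preserves convexity in the second variable.

**Lemma 3.1** *Let $X$ be a Hilbert space. Let $L:X\to2^{\mathcal H}$ have nonempty closed convex values and be $\widehat H$-Lipschitz with constant $1$. For $s>0$, define*
$$\varphi_1(x,y)=\sup_{a\in X}\Big\{d(y,L(a))-\frac{\|x-a\|^2}{4s}\Big\},$$
$$\varphi(x,y)=\inf_{x',y'}\Big\{\varphi_1(x',y')+\frac{\|x-x'\|^2+\|y-y'\|^2}{2s}\Big\}.$$
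*Then:*

(a) $d(y,L(x))-s/2\le\varphi(x,y)\le d(y,L(x))+s$.

(b) *$\varphi$ is convex and $1$-Lipschitz in $y$, and*
$$|\varphi(x+k,y)-\varphi(x,y)|\le\sup_a\widehat H(L(a+k),L(a)).$$

(c) *$\varphi$ has a Lipschitz gradient. If $(q_i,p_i)=\nabla\varphi(x_i,y_i)$ for $i=1,2$, then*
$$\varphi(x_2,y_2)-\varphi(x_1,y_1)\ge\langle p_1,\Delta y\rangle+\langle\bar q,\Delta x\rangle-\frac{\|\Delta x\|^2}{4s}+\frac s2\|\Delta p\|^2.\tag{3.1}$$
*Here $\bar q=(q_1+q_2)/2$, $\Delta x=x_2-x_1$, and similarly for the other differences.*

*Proof* (a) We have $\varphi(x,y)\le\varphi_1(x,y)\le d(y,L(x))+s$. For the lower bound, use
$$\varphi_1(x',y')\ge d(y,L(x))-\|y-y'\|-\frac{\|x-x'\|^2}{4s}.$$

(b) Both operations preserve order and commute with translations and with the addition of constants. So $\varphi$ inherits the stated bounds on increments from $d(y,L(x))$.

The function $\Psi_1=\varphi_1+\|x\|^2/(4s)$ is jointly convex, being a supremum of jointly convex functions. Moreover,
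$$\Psi(x,y):=\varphi(x,y)+\frac{\|x\|^2}{2s}=\inf_{x',y'}\Big\{\Psi_1(x',y')+\frac{\|x'-2x\|^2}{4s}+\frac{\|y-y'\|^2}{2s}\Big\}.$$
Thus $\Psi$ is jointly convex, and in particular $\varphi$ is convex in $y$.

(c) Put $Q(x,y)=\|x\|^2/s+\|y\|^2/(2s)$. The function $\Psi-Q$ is an infimum of affine functions, so it is concave. Since $\Psi$ is continuous and convex, it is therefore Fréchet differentiable. For $z_i=(x_i,y_i)$ and every $e$,
$$\Psi(z_1)+\langle\nabla\Psi(z_1),z_2+e-z_1\rangle\le\Psi(z_2+e)\le\Psi(z_2)+\langle\nabla\Psi(z_2),e\rangle+Q(e).$$
Optimizing over $e$ yields
$$\Psi(z_2)-\Psi(z_1)-\langle\nabla\Psi(z_1),z_2-z_1\rangle\ge\frac s4\Big\|\Delta q+\frac{\Delta x}s\Big\|^2+\frac s2\|\Delta p\|^2.$$
The left side is at most $Q(z_2-z_1)$, so the gradient is Lipschitz. Expanding the first square and discarding $\frac s4\|\Delta q\|^2$ gives (3.1). □

**Theorem 3.1** *Let $K:\mathcal H\to2^{\mathcal H}$ be $\widehat H$-Lipschitz with constant $\lambda>0$. Suppose that its values are nonempty, closed, convex and contained in $RB$, where $0<R\le\infty$. For every $\varepsilon>0$, there is a map $K_\varepsilon$ with closed convex values such that $K(x)\subset K_\varepsilon(x)\subset K(x)+\varepsilon B$ and*
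$$\|P_{K_\varepsilon(x_1)}z-P_{K_\varepsilon(x_2)}z\|\le\lambda\Big(2+5\min\Big\{\sqrt{\frac d\varepsilon},\frac R\varepsilon\Big\}\Big)\|x_1-x_2\|\tag{3.2}$$
*whenever $d(z,K(x_i))\le d$ for $i=1,2$. In particular, $K_\varepsilon$ satisfies Assumption 2.1 if $R<\infty$.*

*Proof* Rescaling $x$, we may assume $\lambda=1$. Apply Lemma 3.1 to $K$ with $s=\varepsilon/5$. Put $\kappa=s/R^2$, with $\kappa=0$ if $R=\infty$, and define
$$\psi(x,y)=\varphi(x,y)+\kappa\|y\|^2-\tfrac92s,\qquad K_\varepsilon(x)=\{y:\psi(x,y)\le0\}.$$
Then (2.5) holds with $L=K(x)$ and $m=1/2$, which gives the inclusions.

Let $y_i=P_{K_\varepsilon(x_i)}z$, and use the notation of (3.1). We have $z-y_i=\mu_in_i$, where $n_i=p_i+2\kappa y_i$ and $\mu_i\ge0$. If $\mu_i>0$, then $\psi(x_i,y_i)=0$ and $\|n_i\|\ge1/2$. Hence $\mu:=\mu_1+\mu_2\le4d$. If $\mu=0$, then $y_1=y_2$. We may therefore assume $\mu_1\ge\mu_2$ and $\mu_1>0$. Set
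$$E=\frac{\|\Delta x\|^2}{4s}-\frac s2\|\Delta p\|^2-\kappa\|\Delta y\|^2.$$

Since $\psi(x_2,y_2)\le\psi(x_1,y_1)$, inequality (3.1) gives $\langle n_1,\Delta y\rangle\le E-\langle\bar q,\Delta x\rangle$. If $\mu_2>0$, exchanging the indices gives $-\langle n_2,\Delta y\rangle\le E+\langle\bar q,\Delta x\rangle$. By (2.3) and $\|\bar q\|\le1$,
$$\|\Delta y\|^2\le(\mu_1-\mu_2)\|\Delta x\|+\mu E.\tag{3.3}$$

The identity $(\mu_1-\mu_2)n_1=\Delta y+\mu_2(n_2-n_1)$ and the bound $2\mu_2\le\mu$ imply
$$\mu_1-\mu_2\le2(1+\kappa\mu)\|\Delta y\|+\mu\|\Delta p\|.$$
Substitute this into (3.3), and use $\|\Delta p\|\|\Delta x\|-\frac s2\|\Delta p\|^2\le\|\Delta x\|^2/(2s)$. We obtain
$$\|\Delta y\|^2\le2\|\Delta y\|\|\Delta x\|+c^2\|\Delta x\|^2,\qquad c^2=\frac{3\mu}{4s(1+\kappa\mu)}.$$
Therefore $\|\Delta y\|\le(2+c)\|\Delta x\|$. Finally, $c^2\le15d/\varepsilon$ and $c^2\le75R^2/(4\varepsilon^2)$, which proves (3.2). □

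**Remark 1** Both orders in (3.2) are optimal, already in the plane. Let
$$d\ge200\varepsilon,\qquad b=100\varepsilon,\qquad\ell=\sqrt{db-b^2}\ge7\sqrt{\varepsilon d}.$$
Let $K(x)$ be the segment with endpoints $\pm(\ell,c(x))$, where $c(x)=P_{[-b,b]}(\lambda\langle x,e_1\rangle)$. This map is $\lambda$-Lipschitz, and $R=10\sqrt{\varepsilon d}$ is admissible.

The projections of $z=(0,d)$ onto $K(\pm be_1/\lambda)$ are $(\pm\ell,b)$. By (2.4), replacing $K$ by any closed convex-valued map within distance $\varepsilon$ moves each projection by at most $2\sqrt{\varepsilon d}$. The resulting difference quotient is at least
$$\frac{10\sqrt{\varepsilon d}}{200\varepsilon/\lambda}=\frac\lambda{20}\sqrt{\frac d\varepsilon}=\frac{\lambda R}{200\varepsilon}.$$

For the category arguments, we need smooth approximations that stay in $\mathfrak K(\beta,\lambda)$.

**Lemma 3.2** *Let $\mathcal O\subset\mathfrak K(\beta,\lambda)$ be open and nonempty. There are a map $L\in\mathcal O$ with values in a fixed ball, numbers $\varepsilon>0$ and $0<\theta<m<1$, and a function $\phi(t,x,y)$ with Lipschitz gradient, such that:*

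(i) *$\phi$ is $\theta\beta$-Lipschitz in $t$, $\theta\lambda$-Lipschitz in $x$, and convex and $1$-Lipschitz in $y$;*

(ii) *$\phi(t,x,\cdot)$ satisfies (2.5) for the set $L(t,x)$;*

(iii) *every $K\in\mathfrak K(\beta,\lambda)$ with $L\subset K\subset L+\varepsilon B$ belongs to $\mathcal O$.*

*In particular, $K_\phi(t,x)=\{y:\phi(t,x,y)\le0\}$ belongs to $\mathcal O$.*

*Proof* Take $K_0\in\mathcal O$ and put $L(t,x)=\theta K_0(P_{[-n,n]}t,P_{nB}x)$. For $n$ large and $\theta<1$ close to $1$, we have $L\in\mathcal O$. Then (iii) holds for small $\varepsilon$.

Choose $m\in(\theta,1)$ and $s=\frac23(1-m)\varepsilon$. Apply Lemma 3.1 on $X=\mathbb R\times\mathcal H$, with the product norm multiplied by $\sqrt{\beta^2+\lambda^2}$. The function $\phi=\varphi+s/2-\varepsilon$ satisfies (i) and (ii). For $y\in K_\phi(t,x)$, Lemma 2.1 gives
$$d(y,K_\phi(t',x'))\le\frac\theta m\big(\beta|t-t'|+\lambda\|x-x'\|\big).$$
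Thus $K_\phi\in\mathfrak K(\beta,\lambda)$, and (iii) applies. □

## 4 Nonexistence results

At a solution of (2.1) with $F(x)\ne0$, the vector $-F(x)$ is normal to $K(x)$ at $g(x)$. The normal of a smooth constraint can be tilted at almost no cost in its Hausdorff-Lipschitz constant. In infinite dimension, it can be tilted away from $F(x)$ at all relevant points at once. We first trivialize the tangent bundle of the sphere.

**Lemma 4.1** *Let $\dim\mathcal H=\infty$. There are a unit vector $e_0$ and orthogonal operators $U(e)$, defined for $\|e\|=1$, such that $U(e)e=e_0$ and $e\mapsto U(e)$ is Lipschitz in the operator norm.*

*Proof* Let $\pi$ be a retraction from Lemma 2.2, and let the integer $n$ exceed its Lipschitz constant. Put $e_k=\pi(ke/n)$ for $0\le k\le n$. Then $e_n=e$, the vector $e_0=\pi(0)$ is fixed, and $\|e_k-e_{k-1}\|\le1$. In particular, $\|e_k+e_{k-1}\|\ge\sqrt3$.

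Let $\Pi_k$ be the orthogonal projection onto the line spanned by $e_k+e_{k-1}$. The orthogonal operator $J_k=2\Pi_k-I$ sends $e_k$ to $e_{k-1}$ and is Lipschitz in $e$. Take $U(e)=J_1\cdots J_n$. □

**Theorem 4.1** *Let $\dim\mathcal H=\infty$ and $\lambda>0$, and let $g,F:\mathcal H\to\mathcal H$ be Lipschitz on bounded sets. For an integer $N\ge1$, put*
$$S_N=\{x:\|x\|\le N,\ \|F(x)\|\ge1/N\}.$$
*Then*
$$\mathcal U_N=\Big\{K\in\mathfrak K(\lambda):\inf_{x\in S_N}r_K(x)>0\Big\}$$
*is open and dense. Consequently, for a residual set of $K\in\mathfrak K(\lambda)$, every solution of (2.1) satisfies $F(x)=0$.*

*Proof* We may assume $S_N\ne\emptyset$. Openness follows from (2.4). To prove density, fix a nonempty open set $\mathcal O$ and take $L,\varepsilon,\theta,m,\phi$ from Lemma 3.2. Let $M$ be a Lipschitz constant of $\nabla\phi$, and let $0<\delta\le1/2$. Constants denoted by $C$ do not depend on $\delta$.

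*Step 1: the tilt.* Let $E=e_0^\perp$. For $x\in S_N$, define
$$p(x)=\nabla_y\phi(x,g(x)),\qquad Q(x)=P_E\,U\Big(\frac{F(x)}{\|F(x)\|}\Big):\mathcal H\to E.$$
Both maps are bounded and Lipschitz on $S_N$. Also,
$$Q(x)F(x)=0,\qquad Q(x)Q(x)^*=I_E,\qquad\|Q(x)\|=1.$$

Let $\pi_E$ be a retraction from Lemma 2.2 for the space $E$. For $v\in E$, put $\chi(v)=\pi_E(v)-v$ if $\|v\|\le1$, and $\chi(v)=0$ otherwise. Then $\chi$ is Lipschitz, $\|\chi(v)\|\le2$ and $\|v+\chi(v)\|\ge1$. Define
$$b(x)=\delta\,Q(x)^*\chi\big(Q(x)p(x)/\delta\big).$$
This map is $C$-Lipschitz on $S_N$, is bounded by $2\delta$, and satisfies
$$\|Q(x)(p(x)+b(x))\|\ge\delta.\tag{4.1}$$
Using Lemma 2.3 and composing with $P_{2\delta B}$, extend $b$ to a $C$-Lipschitz map $\mathcal H\to2\delta B$.

*Step 2: the new constraint.* The map $\tilde g=g\circ P_{NB}$ is bounded and Lipschitz. The function
$$\Theta(v)=\tfrac12\|v\|^2-\tfrac12d(v,2\delta B)^2$$
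is convex and nonnegative, vanishes at $0$, and has gradient $P_{2\delta B}$. In particular, it is $2\delta$-Lipschitz. Put
$$\psi(x,y)=\phi(x,y)+\Theta\big(y-\tilde g(x)+b(x)\big),\qquad K^\delta(x)=\{y:\psi(x,y)\le0\}.$$

The function $\psi$ is $(\theta\lambda+C\delta)$-Lipschitz in $x$. Since the values of $L$ lie in a fixed ball, $\psi(x,\cdot)$ satisfies (2.5) with $m$ replaced by $m-C\delta$. By Lemma 2.1, for small $\delta$ the map $K^\delta$ lies between $L$ and $L+\varepsilon B$, and its Hausdorff-Lipschitz constant is at most
$$\frac{\theta\lambda+C\delta}{m-C\delta}<\lambda.$$
Hence $K^\delta\in\mathcal O$.

*Step 3: the residual.* Fix $x\in S_N$. Let $y=P_{K^\delta(x)}(g(x)-F(x))$ and $r=\|g(x)-y\|$, and suppose first that $r\le1/(2N)$. For some $\mu\ge0$,
$$g(x)-y-F(x)=\mu\nabla_y\psi(x,y).$$
The left side has norm at least $1/(2N)$, and $\|\nabla_y\psi\|\le2$. Thus $\mu\ge1/(4N)$. Applying $Q(x)$ gives
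$$\|Q(x)\nabla_y\psi(x,y)\|\le4Nr.$$

On the other hand, $\nabla_y\psi(x,g(x))=p(x)+b(x)$, and $\nabla_y\psi$ is $(M+1)$-Lipschitz in $y$. By (4.1),
$$r_{K^\delta}(x)\ge\frac{\delta}{4N+M+1}.\tag{4.2}$$
This inequality also holds when $r>1/(2N)$. Therefore $K^\delta\in\mathcal O\cap\mathcal U_N$.

The last assertion of the theorem holds on $\bigcap_N\mathcal U_N$. □

A Lipschitz, strongly monotone $F$ has a unique zero $a$. If $g(a)\in K(a)$, then $a$ solves (2.1) trivially. The next result concerns all other constraints.

**Corollary 4.1** *Let $\dim\mathcal H=\infty$. Let $F$ and $g$ be Lipschitz and strongly monotone, let $\nu$ be the monotonicity constant of $g$, and let $0<\lambda<\nu$. Let $a$ be the zero of $F$. Then the maps $K$ satisfying $\inf_{x\in\mathcal H}r_K(x)>0$ form an open dense subset of the open set*
$$\mathcal A=\{K\in\mathfrak K(\lambda):g(a)\notin K(a)\}.$$
*For $\lambda\ge\nu$, problem (2.1) has no solution for a residual set of $K\in\mathcal A$.*

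*Proof* We have $r_K(x)\ge d(g(x),K(x))$. Strong monotonicity and the Lipschitz bounds therefore give
$$r_K(x)\ge(\nu-\lambda)\|x\|-C,\qquad r_K(x)\ge d(g(a),K(a))-C\|F(x)\|,$$
with $C$ locally uniform in $K$. If $\lambda<\nu$, each member of $\mathcal A$ has a neighborhood and an index $N$ such that $\inf_{x\notin S_N}r_K(x)>0$ throughout that neighborhood. There, the required property is equivalent to $K\in\mathcal U_N$. Both assertions now follow from Theorem 4.1. □

The open dense assertion thus needs $\lambda<\nu$, which reads $\lambda<1$ when $g=I$. The summaries of it in the Abstract and the Introduction must be read with this restriction. For larger $\lambda$, we prove nonexistence on a residual set only.

**Remark 2** Suppose that $T$ is single-valued and that the numerical conditions of [5, Theorem 3.1] hold with $\vartheta=\lambda$. Then $I-F$ is a contraction, and $I-g$ has Lipschitz constant less than $1-\lambda$. So Corollary 4.1 applies with $\lambda<\nu$. If Assumption 2.1 is replaced by the Hausdorff condition, the conclusion of that theorem fails on an open dense subset of $\mathcal A$, and no algorithm can drive the residual to zero.

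In finite dimension, the same data give a solution for every $K\in\mathfrak K(\lambda)$. Indeed, Brouwer's theorem applies to $x\mapsto x-g(x)+P_{K(x)}(g(x)-F(x))$ on a large ball.

We can also determine how much a constraint must be changed to restore solvability.

**Proposition 4.1** *Let $g=I$.*

(a) *Let $I-F$ be a contraction and $0<R<\infty$. There are $c_1,\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$ and $K\in\mathfrak K(\lambda)$ has values in $RB$, then (2.1) has a unique solution for the enlargement $K_\varepsilon$ with $\varepsilon=c_1\lambda^2$.*

(b) *Let $\dim\mathcal H=\infty$ and $F(x)=x-a$, where $\|a\|=3$. There is $c_2>0$ such that, for every small $\lambda>0$, some $K\in\mathfrak K(\lambda)$ with values in $B$ has the following property. Problem (2.1) is unsolvable for every closed convex-valued $K'$ with $\sup_x\widehat H(K(x),K'(x))\le c_2\lambda^2$.*

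*Proof* (a) Let $\omega<1$ be the Lipschitz constant of $I-F$, and put $d=2R+1+\|F(0)\|$. If $\varepsilon\le1$, the map $x\mapsto P_{K_\varepsilon(x)}(x-F(x))$ takes values in $(R+1)B$. By (3.2), its Lipschitz constant on that ball is at most $\omega+2\lambda+5\sqrt{d/c_1}$. Choose $c_1$ large and then $\lambda_0$ small, and apply the contraction principle.

(b) Repeat the three steps of Theorem 4.1 with $N=2$, $L=\{0\}$, $\varepsilon=1$, $m=1/2$ and $\phi(x,y)=(1/4+\|y\|^2)^{1/2}-1$. Since $\phi$ does not depend on $x$, the map $K^\delta$ is $C\delta$-Lipschitz. Its values lie in $B$, and (4.2) holds on $S_2=2B$.

Suppose that $K'$ is within $\eta\le1$ of $K^\delta$. Any solution for $K'$ lies in $2B$, and (2.4) gives $|r_{K'}-r_{K^\delta}|\le3\sqrt\eta$. Take $\delta=\lambda/C$ and $\eta=c_2\lambda^2$ with $c_2$ small. □

## 5 Iterative algorithm and convergence

In this section, $0<\lambda<1$, $\beta\ge0$, and $\mathcal H$ has any dimension. We use a semi-implicit form of Moreau's catching-up scheme [6]. For time-independent $K$, its projection step is that of [5, Algorithm 1] with $g=h=I$.

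**Algorithm 1** Given $0<\rho\le1$ and $x_0\in K(0,x_0)$, put $t_n=n\rho$, choose $w_n\in T(x_n)$, and compute
$$x_{n+1}=P_{K(t_{n+1},x_n)}\big(x_n-\rho(Ax_n+w_n)\big).$$
The associated *polygon* is the piecewise affine function with $u(t_n)=x_n$.

Feasible initial points exist by Nadler's theorem [19], which states that a Hausdorff contraction $\mathcal H\to CB(\mathcal H)$ has a fixed point. The following notion covers both polygons and solutions for nearby constraints.

**Definition 5.1** A pair $(u,f)$ on $[0,\tau]$ is a *$(V,\delta)$-path for $K$* if:

(i) $\tau\le V$, the function $u$ is $V$-Lipschitz, $f$ is strongly measurable, and $\|u\|_\infty,\|f\|_\infty\le V$;

(ii) for almost every $t$, there is a closed convex set $D\ni u(t)$ with
$$\widehat H(D,K(t,u(t)))\le\delta,\qquad-\dot u(t)-f(t)\in N_D(u(t)).$$

**Lemma 5.1** *Let $K_\phi$ be as in Lemma 3.2, and let $V\ge1$. There are $C\ge1$ and $\delta_0>0$ such that, for $0<\delta\le\delta_0$, any two $(V,\delta)$-paths $(u_1,f_1)$ and $(u_2,f_2)$ for $K_\phi$ satisfy*
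$$\|u_1(t)-u_2(t)\|\le C\Big(\|u_1(0)-u_2(0)\|+\int_0^t\|f_1-f_2\|\,dt'+\sqrt\delta\Big).\tag{5.1}$$

*Proof* Constants depend only on $V$, $\lambda$ and the data of Lemma 3.2. Let $M>0$ be a Lipschitz constant of $\nabla\phi$.

*Step 1: a variable metric.* Put
$$\gamma(t,x)=\phi(t,x,x),\qquad p(t,x)=\nabla_y\phi(t,x,x),\qquad q(t,x)=\nabla_x\gamma(t,x).$$
The fields $p$ and $q$ are Lipschitz, with $\|p\|\le1$ and $\|q-p\|\le\theta\lambda$. Where $\|p\|\ge\theta$, we have $\langle p,q\rangle\ge\theta^2(1-\lambda)$, and we define
$$G_0=I-\frac{p\otimes p}{\|p\|^2}+\frac{q\otimes q}{\langle p,q\rangle}.$$
Then $G_0p=q$. If $v=v^\perp+cp$ with $v^\perp\perp p$, then
$$\langle G_0v,v\rangle=\|v^\perp\|^2+\frac{\langle q,v\rangle^2}{\langle p,q\rangle},\qquad c=\frac{\langle q,v\rangle-\langle q,v^\perp\rangle}{\langle p,q\rangle}.$$
So $G_0$ is uniformly positive definite.

Let $m_1=(\theta+m)/2$. Choose a Lipschitz function $\omega:\mathbb R\to[0,1]$ equal to $0$ below $\theta$ and to $1$ above $m_1$. The field $G=I+\omega(\|p\|)(G_0-I)$ is defined for all $(t,x)$. It is self-adjoint, bounded, uniformly positive definite and Lipschitz. It satisfies $Gp=q$ wherever $\|p\|\ge m_1$.

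*Step 2: normals of nearby sets.* Let $(u,f)$ be a $(V,\delta)$-path, and fix a time at which Definition 5.1(ii) holds. Write $u=u(t)$, $\xi=-\dot u(t)-f(t)$ and $\psi=\phi(t,u,\cdot)$. Since $d(u,K_\phi(t,u))\le\delta$,
$$\gamma(t,u)\le\delta.\tag{5.2}$$

Suppose that $\xi\ne0$, and put $n=\xi/\|\xi\|$ and $y=u+\delta n$. The set $K_\phi(t,u)$ lies in the half-space $\{v:\langle n,v-y\rangle\le0\}$. Hence $\psi(y+e)\ge0$ whenever $\langle n,e\rangle\ge0$. In particular,
$$0\le\psi(y)\le2\delta,\qquad\gamma(t,u)\ge-\delta.\tag{5.3}$$

Let $p'=\nabla\psi(y)$, so that $\|p'\|\ge m$ by Lemma 2.1. Take $c=\max\{\langle p',n\rangle,0\}$ and $e=(cn-p')/M$. Then $\langle n,e\rangle\ge0$, and so
$$0\le\psi(y+e)\le2\delta+\langle p',e\rangle+\frac M2\|e\|^2=2\delta-\frac{\|p'-cn\|^2}{2M}.$$
Also, $\|p(t,u)-p'\|\le M\delta$. For small $\delta_0$, it follows that $\|p(t,u)\|\ge m_1$ and $c\ge m/2$. With $\mu=\|\xi\|/c\le4V/m$, we get $\|\xi-\mu p(t,u)\|\le C\sqrt\delta$. Therefore
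$$\|G(t,u)\xi-\mu q(t,u)\|\le C\sqrt\delta.\tag{5.4}$$

*Step 3: comparison.* Put $z=u_1-u_2$ and $\xi_i=-\dot u_i-f_i$. If $\xi_1\ne0$, then (5.2), (5.3) and the Lipschitz continuity of $q$ give
$$\langle q(t,u_1),z\rangle\ge\gamma(t,u_1)-\gamma(t,u_2)-C\|z\|^2\ge-2\delta-C\|z\|^2.$$
By (5.4),
$$\langle G(t,u_1)\xi_1,z\rangle\ge-C(\delta+\|z\|^2).$$
This is also true when $\xi_1=0$. Symmetrically, $\langle G(t,u_2)\xi_2,z\rangle\le C(\delta+\|z\|^2)$. In the latter inequality we may replace $G(t,u_2)$ by $G(t,u_1)$, at a cost of $C\|z\|^2$.

The scalar function $E(t)=\delta+\langle G(t,u_1(t))z(t),z(t)\rangle$ is Lipschitz. The difference quotients of $t\mapsto G(t,u_1(t))$ are bounded. Hence, almost everywhere,
$$E'\le C\|z\|^2+2\langle G(t,u_1)\dot z,z\rangle\le CE+C\sqrt E\,\|f_1-f_2\|.$$
Gronwall's inequality for $\sqrt E$ proves (5.1). □

**Lemma 5.2** *There is a residual set $\mathcal G\subset\mathfrak K(\beta,\lambda)$ with the following property. For $K\in\mathcal G$ and $V,\zeta,\sigma>0$, there is $\delta>0$ such that any two $(V,\delta)$-paths for $K$ with*
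$$\|u_1(0)-u_2(0)\|\le\delta,\qquad\|f_1(t)-f_2(t)\|\le\zeta\|u_1(t)-u_2(t)\|+\delta\quad\text{a.e.}$$
*satisfy $\|u_1-u_2\|_\infty\le\sigma$.*

*Proof* For each $\phi$ from Lemma 3.2 and each integer $j\ge1$, take the constants $C,\delta_0$ of Lemma 5.1 with $V=j$. Choose $0<\eta\le\delta_0$ such that $C\sqrt\eta\,e^{Cj^2}\le1/j$. Let
$$\mathcal O(\phi,j)=\Big\{K:\sup_{|t|\le j,\ \|x\|\le j}\widehat H(K(t,x),K_\phi(t,x))<\eta/2\Big\}.$$
The union of these open sets over $\phi$ is dense by Lemma 3.2. Hence $\mathcal G=\bigcap_j\bigcup_\phi\mathcal O(\phi,j)$ is residual.

Given $K\in\mathcal G$, take $j\ge\max\{V,\zeta,2/\sigma\}$ and $\phi$ with $K\in\mathcal O(\phi,j)$. Choose $0<\delta\le\eta/2$ with $(1+j)\delta\le\sqrt\eta$. Our two paths are then $(j,\eta)$-paths for $K_\phi$. By (5.1),
$$\|u_1(t)-u_2(t)\|\le2C\sqrt\eta+Cj\int_0^t\|u_1-u_2\|\,dt'.$$
Gronwall's inequality gives $\|u_1-u_2\|_\infty\le2/j\le\sigma$. □

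The set $\mathcal G$ does not depend on the operators, the initial point or the time interval.

**Theorem 5.1** *Let $\beta\ge0$ and $0<\lambda<1$, and let $K$ belong to the residual set $\mathcal G\subset\mathfrak K(\beta,\lambda)$. Let $A$ be Lipschitz, let $T:\mathcal H\to CB(\mathcal H)$ be $\widehat H$-Lipschitz, and let $\tau>0$.*

(a) *For every $x_0\in K(0,x_0)$, problem (2.2) has a Lipschitz solution on $[0,\tau]$. It is the uniform limit of polygons of Algorithm 1, for suitable selections and step sizes tending to zero.*

(b) *If $T$ is single-valued, the solution is unique and depends uniformly continuously on $x_0$. As $\rho\to0$, the polygons converge to it uniformly in $t$ and $x_0$.*

*Proof* Put $\Phi=A+T$. This map has closed bounded values and is $\widehat H$-Lipschitz with some constant $\zeta>0$.

*Step 1: a priori bounds.* Let
$$R=\frac{\sup_{y\in K(0,0)}\|y\|+\beta(\tau+1)}{1-\lambda}.$$
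If $x\in K(t,x)$ and $0\le t\le\tau+1$, then $\|x\|\le R$. By induction, the iterates with $t_n\le\tau+1$ obey the same bound. Let $W$ bound $\Phi$ on $RB$.

Set $x_{-1}=x_0$. Since $x_n\in K(t_n,x_{n-1})$,
$$\|x_{n+1}-x_n\|\le\rho W+d(x_n,K(t_{n+1},x_n))\le\rho(W+\beta)+\lambda\|x_n-x_{n-1}\|.$$
Thus every polygon has speed at most $(W+\beta)/(1-\lambda)$.

For a solution of (2.2), put $f=Au+w$ and $\xi=-\dot u-f$. By continuity, $u$ is feasible at all times. For almost every $t$ and small $s>0$,
$$\langle\xi(t),u(t-s)-u(t)\rangle\le\|\xi(t)\|\big(\beta s+\lambda\|u(t-s)-u(t)\|\big).$$
Dividing by $s$ and letting $s\to0$ gives $\|\xi\|\le W+\beta+\lambda\|\dot u\|$. Hence $\|\dot u\|\le(2W+\beta)/(1-\lambda)$.

Fix $V\ge1$ larger than this last bound and than $R,W,\tau$. Every solution gives a $(V,0)$-path. For a polygon, put $f=Ax_n+w_n$ on $[t_n,t_{n+1})$ and take
$$D=K(t_{n+1},x_n)+u(t)-x_{n+1}.$$
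This shows that every polygon gives a $(V,(\beta+2V)\rho)$-path.

*Step 2: passage to the limit.* Suppose that $(u_k,f_k)$ are $(V,\delta_k)$-paths with $\delta_k\to0$, and that $u_k\to u$ and $f_k\to f$ uniformly. Then $u(t)\in K(t,u(t))$. Moreover, $\xi_k=-\dot u_k-f_k$ converges weakly in $L^2(0,\tau;\mathcal H)$ to $\xi=-\dot u-f$. Almost everywhere,
$$\sup_{v\in K(t,u(t))}\langle\xi_k(t),v-u(t)\rangle\le2V\big(\delta_k+2\|u_k-u\|_\infty\big).$$
For a fixed right side, the functions satisfying this inequality almost everywhere form a closed convex subset of $L^2$. That subset is weakly closed. Letting the right side tend to zero, we conclude that $\xi(t)\in N_{K(t,u(t))}(u(t))$ almost everywhere.

*Step 3: existence.* Choose decreasing dyadic step sizes $\rho_k\le2^{-k}$ so small that Lemma 5.2, with $\sigma=2^{-k}$, applies to
$$\delta=(\beta+2V+2\zeta V+1)\rho_k.$$
Construct $(u_1,f_1)$ by Algorithm 1 with step $\rho_1$ and arbitrary selections. Given $(u_k,f_k)$, run the algorithm with step $\rho_{k+1}$. At each node, choose $w_n\in T(x_n)$ so that
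$$\|Ax_n+w_n-f_k(t_n)\|\le d(f_k(t_n),\Phi(x_n))+\rho_k.$$
The grids are nested, so $f_k$ is constant on each new interval. Its value there belongs to $\Phi(u_k(t'))$, where $t'$ is the preceding old node. Consequently,
$$\|f_{k+1}(t)-f_k(t)\|\le\zeta\|u_{k+1}(t)-u_k(t)\|+(2\zeta V+1)\rho_k.\tag{5.5}$$

Lemma 5.2 gives $\|u_{k+1}-u_k\|_\infty\le2^{-k}$. By (5.5), both $u_k$ and $f_k$ converge uniformly, say to $u$ and $f$. Since $d(f_k(t),\Phi(u_k(t)))\le\zeta V\rho_k$, we have $f(t)\in\Phi(u(t))$. By Step 2, $u$ solves (2.2) with $w=f-Au$. This proves (a).

*Step 4: single-valued operators.* Two solutions satisfy $\|f_1-f_2\|\le\zeta\|u_1-u_2\|$ pointwise. A solution and a polygon satisfy the same inequality with the additional term $\zeta V\rho$. The bound $V$ does not depend on $x_0$. All assertions in (b) now follow from Lemma 5.2. □

The two generic results hold simultaneously.

**Corollary 5.1** *Let $\dim\mathcal H=\infty$, $0<\lambda<1$ and $T=\{0\}$. Let $A$ be Lipschitz and strongly monotone, with zero $a$. For a residual subset of $\{K\in\mathfrak K(\lambda):a\notin K(a)\}$, problem (2.2) has a unique solution on $[0,\infty)$ from every feasible initial point. For each such $K$, there is $c>0$ such that all these solutions satisfy $\|\dot u(t)\|\ge c$ almost everywhere. None of them converges strongly as $t\to\infty$.*

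*Proof* Intersect $\mathcal G$ with the open dense set of Corollary 4.1 for $g=I$ and $F=A$, and put $c=\inf r_K$. Theorem 5.1 gives global existence and uniqueness. Since $u=P_{K(u)}(u-Au-\dot u)$ almost everywhere, we have $c\le r_K(u)\le\|\dot u\|$.

If $u(t)\to\bar x$, apply Step 2 of the preceding proof to the translates $u(k+\cdot)$ on $[0,1]$. It gives $r_K(\bar x)=0$, a contradiction. □

**Remark 3** Theorem 5.1 makes no assertion about constraints outside $\mathcal G$, and it gives no rate of convergence. Theorem 4.1 concerns single-valued data, and its residual set depends on $F$ and $g$.

## 6 Conclusion

Lipschitz continuity of the implicit projection on bounded sets can always be obtained from Hausdorff-Lipschitz continuity by an arbitrarily small change of the constraint, with a dimension-free constant of optimal order. A small constant cannot always be obtained in this way.

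This distinction separates the two problems for constraints with bounded convex values. In infinite dimension, the typical stationary problem with single-valued Lipschitz data has only trivial solutions, however weakly the constraint depends on the unknown. For $0<\lambda<1$, the typical evolution problem with Lipschitz data is solvable without compactness, and it is well posed when the operator is single-valued.
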